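\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\dvar}{|\dP_1-\dP_0|_{\mathrm{var}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\emb}{emb}

\title{A short proof of the phase diagram\\ for planted lines in sparse random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A line on $K$ nodes is added to an Erd\H{o}s--R\'enyi graph $\cG(n,\lambda/n)$, where $\lambda\neq1$ is fixed. Massouli\'e, Stephan and Towsley determined when the line can be detected and when it can be reconstructed. We give a short, self-contained proof of their theorem. All of its impossibility statements follow from one application of Jensen's inequality and a geometric series. The algorithms need only first moments and Chebyshev's inequality.

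The result is slightly stronger than the original. For $\lambda<1$ and $K=o(n)$, both tasks pass from impossible to easy within a window of constant order around $K=\ln(n)/\ln(1/\lambda)$. For $\lambda>1$, the detection threshold has order $\sqrt n$, and when $K=o(n)$ any estimator finds on average a fraction $O(\sqrt{K/n})$ of the planted nodes.

We also give a short proof of the companion theorem on complete $D$-ary trees with fixed $D\ge2$. In the low-density region $\lambda<\lambda_D$, it locates the critical height for detection up to an additive constant.
\end{abstract}

\section{Introduction}

Suppose that a tree is superimposed, at a random position, on a random graph with $n$ nodes and constant average degree $\lambda$. An observer who sees only the union may try to decide whether the tree is there, and then to find its nodes. Massouli\'e, Stephan and Towsley \cite{MST} showed that these two tasks can have very different thresholds. When $\lambda>1$, a line on $K$ nodes is easy to detect once $K\gg\sqrt n$, yet no positive fraction of it can be found while $K\ll n$.

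Most of the work in \cite{MST} goes into the impossibility statements. The second moment of the likelihood ratio is bounded through a coupling with a Markov chain and a perturbation analysis of its eigenvectors. A separate theorem transfers this bound to reconstruction when $K\ll\sqrt n$. For longer lines the second moment diverges, and a third argument is used. It builds decoy paths along the planted one, and controls their number and their intersections by variance estimates and Janson's inequality.

We replace all three arguments by one inequality, Theorem~\ref{thm:key}, which holds for every planted tree and is proved in under a page. The point is that, to rule out reconstruction, the second moment need not be bounded. Weight each pair of copies of the tree by a fixed factor $t>1$ per shared node. It is then enough that the \emph{logarithm} of the weighted second moment be $o(K)$. For a line with $K=o(n)$ and $t<\lambda$, this logarithm is $O(K^2/n)$. Requiring it to be $o(1)$ gives the scale $\sqrt n$ for detection, and requiring it to be $o(K)$ gives the scale $n$ for reconstruction.

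We prove in full the two main theorems of \cite{MST}, on lines and on $D$-ary trees. (Its side results, on stars and on unknown $\lambda$, are not revisited.) Three improvements come at no extra cost. For lines with $\lambda<1$, the margin required below the threshold drops from $\omega(\ln\ln n)$ to $\omega(1)$, and reconstruction extends from $K=o(n/\ln n)$ to $K=o(n)$. For $D$-ary trees at low density, the gap between undetectable and detectable heights drops from $O(\ln\ln\ln n)$ to $O(1)$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the results. Section~\ref{sec:prelim} gives the general tools, which Sections~\ref{sec:paths} and~\ref{sec:trees} apply to lines and to $D$-ary trees. The auxiliary results are proved in the Appendix.

\section{Related work}\label{sec:related}

The model and the phase diagrams are due to \cite{MST}, which contains the only earlier proof of the whole diagram for lines that we know of. From that paper we keep the formulas for the likelihood ratio and its second moment, the edge-counting test, and the idea of trimming the ends of long paths. For $D$-ary trees we keep the Galton--Watson recursion and the observation that leaves obstruct complete reconstruction. We prove everything we use from it.

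The closest method to ours is the planting trick of Achlioptas and Coja-Oghlan \cite{ACO}, in the form given to it by Mossel, Niles-Weed, Sun and Zadik \cite{spread}, and by the same authors with Sohn \cite{sharp}. They resample the planted object from the posterior and bound its overlap with the truth by a truncated second moment. The first step of Theorem~\ref{thm:key} is a variant of their argument, with an exponential weight in place of the truncation. The sharp threshold obtained for trees in \cite{sharp} concerns trees of size $O(\ln n/\ln\ln n)$. Hou and Liu \cite{HL} extend the method to weighted graphs, on a logarithmic scale that does not resolve the constant $\lambda$.

Bounding relative entropy by the logarithm of a second moment is standard \cite{WX}, and Banks et al.\ \cite{Banks} use second moments to limit estimation in Gaussian models. Elimelech and Huleihel \cite{EH} obtain detection bounds for general planted graphs by counting subgraphs according to their connected components, as our second step does for forests.

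Gaudio, Sandon, Xu and Yang \cite{GSXY} find the threshold for almost exact recovery of cycles planted on a positive fraction of the nodes. Their lower bound constructs competing solutions by a branching process. Their algorithm uses the fact that trails of logarithmic length can be listed in polynomial time, and Lemma~\ref{lem:list} is the same observation for trees.

\section{Model and main results}\label{sec:model}

Fix $\lambda>0$, put $p=\lambda/n$, and let $G_0\sim\cG(n,p)$. Let $\Gamma$ be a tree on $[K]$, where $K\le n$ may depend on $n$, and let $\sigma:[K]\to[n]$ be a uniform injection independent of $G_0$. The observed graph is
\[
G=G_0\ \text{ under }H_0,\qquad\qquad G=G_0\cup\sigma(\Gamma)\ \text{ under }H_1 .
\]
The observer knows $\lambda$ and $\Gamma$. We write $\dP_i$ and $\dE_i$ for probability and expectation under $H_i$, and $\cK=\sigma([K])$ for the set of planted nodes. The distance between the two laws of $G$ is $\dvar=\max_A|\dP_1(G\in A)-\dP_0(G\in A)|$.

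\begin{definition}
An \textbf{estimator} is a set $\hat\cK$ of $K$ nodes computed from $G$, possibly with independent randomness. Its \textbf{overlap} is $\ov(\hat\cK)=\dE_1|\hat\cK\cap\cK|$.
\end{definition}

\noindent\textbf{Detection} is \emph{impossible} if $\dvar\to0$. It is \emph{easy} if both error probabilities of some polynomial-time test tend to $0$.

\smallskip
\noindent\textbf{Reconstruction} is \emph{impossible} if every estimator has overlap $o(K)$. It is \emph{easy} if some polynomial-time estimator has overlap $K-o(K)$.

\smallskip
The main theorem is the following; see Table~\ref{tab:lines}.

\begin{theorem}[Line graphs]\label{thm:lines}
Let $\Gamma$ be the line on $K$ nodes. For $\lambda<1$, put $K^*=\ln(n)/\ln(1/\lambda)$.
\begin{enumerate}
\item[(i)] If $\lambda<1$ and $K=K^*-\omega(1)$, detection and reconstruction are impossible.
\item[(ii)] If $\lambda<1$ and $K=K^*+\omega(1)$, detection is easy. If moreover $K=o(n)$, so is reconstruction.
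\item[(iii)] If $\lambda>1$, detection is impossible for $K=o(\sqrt n)$ and easy for $K=\omega(\sqrt n)$.
\item[(iv)] If $\lambda>1$ and $K=o(n)$, reconstruction is impossible. Indeed, every estimator has overlap $O(K\sqrt{K/n})$.
\end{enumerate}
\end{theorem}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Density & Length & Detection & Reconstruction\\
\hline
$\lambda<1$ & $K=K^*-\omega(1)$ & impossible & impossible\\
$\lambda<1$ & $K^*+\omega(1)\le K\ll n$ & easy & easy\\
\hline
$\lambda>1$ & $K\ll\sqrt n$ & impossible & impossible\\
$\lambda>1$ & $\sqrt n\ll K\ll n$ & easy & impossible\\
\hline
\end{tabular}
\caption{The phase diagram for a planted line.}
\label{tab:lines}
\end{table}

For $D\ge2$, let $\Gamma_h$ be the complete $D$-ary tree of height $h$. It has $K=1+D+\dots+D^h\le 2D^h$ nodes. The low-density region is $\lambda<\lambda_D$, where
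\[
\psi_D(\mu)=\dP(\Poi(\mu)\ge D),\qquad
\lambda_D=\sup\{\lambda:\ x=\psi_D(\lambda x)\text{ has no solution in }(0,1]\}.
\]

\begin{theorem}[$D$-ary trees]\label{thm:trees}
Fix $D\ge2$ and $\lambda>0$, and let $\Gamma=\Gamma_h$ with $h\ge1$. There are constants $C,\delta>0$, depending only on $D$ and $\lambda$, with the following properties.
\begin{enumerate}
\item[(i)] If $h\le\log_D\ln n-C$, detection and reconstruction are impossible.
\item[(ii)] If $\lambda<\lambda_D$ and $h\ge\log_D\ln n+C$, detection is easy.
\item[(iii)] If $K=\omega(\sqrt n)$, detection is easy.
\item[(iv)] If $K=o(n)$, every estimator has overlap at most $(1-\delta)K$ for large $n$.
\end{enumerate}
\end{theorem}

The statement in \cite{MST} asserts the existence of two heights $\underline h$ and $\bar h$, with impossibility below $\underline h-O(\ln\underline h)$ and easy detection above $\bar h+O(1)$. It follows on taking $\underline h=\lceil\log_D\ln n\rceil$ and $\bar h=\underline h+1$.

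\section{Preliminary results}\label{sec:prelim}

The four results of this section concern general planted trees, and are proved in Appendix~\ref{app:prelim}.

For a graph $F$, let $|F|$ be its number of nodes and $e(F)$ its number of edges. An \emph{embedding} of $F$ in $F'$ is an injection of nodes that sends edges to edges, and $\emb(F,F')$ is the number of these. Write $(n)_K=n(n-1)\cdots(n-K+1)$, and set
\[
L(G)=\frac{\dP_1(G)}{\dP_0(G)},\qquad q_v=\dP_1(v\in\cK\mid G),\qquad Q=\dE_1\sum_{v\in[n]}q_v^2 .
\]

\begin{lemma}\label{lem:bayes}
We have $L(G)=\emb(\Gamma,G)/\big((n)_K\,p^{K-1}\big)$. Under $H_1$ and given $G$, the map $\sigma$ is a uniform embedding of $\Gamma$ in $G$. Every estimator satisfies $\ov(\hat\cK)^2\le KQ$.
\end{lemma}

The next inequality limits detection and reconstruction at the same time.

\begin{theorem}\label{thm:key}
Let $\Gamma$ be a tree on $K<n$ nodes, let $t>1$, and put $\rho=\dfrac{t}{\lambda(1-K/n)}$. For every estimator $\hat\cK$,
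\begin{equation}\label{eq:key}
2\,\dvar^2+\frac{\ov(\hat\cK)^2}{K}\,\ln t\ \le\ B:=\frac\lambda n\sum_{T}\emb(T,\Gamma)\,\rho^{|T|},
\end{equation}
where $T$ ranges over the subtrees of $\Gamma$, single nodes included.
\end{theorem}

The last two results supply the algorithms.

\begin{lemma}\label{lem:edges}
If $K=\omega(\sqrt n)$, detection is easy for every $\lambda>0$.
\end{lemma}

\begin{lemma}\label{lem:list}
Suppose that $\Gamma$ has bounded degrees, and let $T$ be a tree on $O(\ln n)$ nodes. There is a polynomial-time algorithm which, under either hypothesis, lists all embeddings of $T$ in $G$ with probability at least $1-1/n$.
\end{lemma}

\section{Proof for planted paths}\label{sec:paths}

We prove Theorem~\ref{thm:lines}. A line on $K$ nodes has $K-j+1$ subtrees on $j$ nodes, and each of them has at most $2(K-j+1)$ embeddings in the line. Hence
\begin{equation}\label{eq:line}
B\le\frac{2\lambda}{n}\sum_{j=1}^K(K-j+1)^2\rho^j .
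\end{equation}

\subsection{Detection and reconstruction, dense case}

Let $\lambda>1$ and $K=o(n)$, and take $t=\sqrt\lambda$. Then $\rho\to\lambda^{-1/2}<1$, so \eqref{eq:line} gives $B=O(K^2/n)$. By \eqref{eq:key},
\[
\dvar=O\big(K/\sqrt n\big),\qquad \ov(\hat\cK)=O\big(K\sqrt{K/n}\big).
\]
Together with Lemma~\ref{lem:edges}, this proves (iii) and (iv).

\subsection{Impossibility of detection and reconstruction, sparse case}

Let $\lambda<1$ and $K\le K^*$, and take $t=e^{1/K}$. Then $\rho\ge1/\lambda$, and $\rho^K=e\lambda^{-K}(1-K/n)^{-K}=O(\lambda^{-K})$. Put $i=K-j$ in \eqref{eq:line} and recall that $\lambda^{K^*}=1/n$. Then \eqref{eq:key} gives
\[
2\,\dvar^2+\Big(\frac{\ov(\hat\cK)}{K}\Big)^2\le\frac{2\lambda\rho^K}{n}\sum_{i\ge0}(i+1)^2\lambda^i=O\big(\lambda^{K^*-K}\big).
\]
This proves (i).

\subsection{Easiness of detection and reconstruction, sparse case}\label{sec:easy}

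Let $\lambda<1$ and $K=K^*+\omega(1)$. Put $m=\min(K,\lceil2K^*\rceil)$, so that $m=\Theta(\ln n)$ and $n\lambda^m\to0$. An \emph{$m$-path} is a path on $m$ nodes. By Lemma~\ref{lem:list} we can list the $m$-paths of $G$ in polynomial time. If the listing fails, which has probability at most $1/n$, we answer arbitrarily.

The test decides $H_1$ when there is an $m$-path. Under $H_1$ there always is one. Under $H_0$ their expected number is at most $n^mp^{m-1}=n\lambda^{m-1}\to0$. So detection is easy.

For reconstruction, put $r=\lfloor\sqrt m\rfloor$. Remove the first $r$ and the last $r$ nodes from each $m$-path of $G$, and let $U$ be the union of the node sets that remain. A first-moment count, given in Appendix~\ref{app:paths}, shows the following.

\begin{lemma}\label{lem:trim}
If $\lambda<1$, $K=K^*+\omega(1)$ and $K=o(n)$, then $\dE_1|U\triangle\cK|=o(K)$.
\end{lemma}

Add nodes to $U$, or delete nodes from it, to obtain a set $\hat\cK$ of size $K$. This changes at most $|U\triangle\cK|$ nodes, so $\ov(\hat\cK)=K-o(K)$. This proves (ii), and with it Theorem~\ref{thm:lines}.\qed

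\section{Proof for planted $D$-ary trees}\label{sec:trees}

We prove Theorem~\ref{thm:trees}. Part (iii) is Lemma~\ref{lem:edges}. The two lemmas stated below are proved in Appendix~\ref{app:trees}.

\subsection{Impossibility for small $h$}

The degrees of $\Gamma$ are at most $\Delta=D+1$. A subtree on $j$ nodes is determined by a depth-first tour, which is a walk of $2(j-1)$ steps. So there are at most $K\Delta^{2j}$ such subtrees, and each has at most $K\Delta^j$ embeddings in $\Gamma$.

Take $t=e$ and $A=\max(e,\,2e\Delta^3/\lambda)$. If $K\le\ln(n)/(2\ln A)$, then $\Delta^3\rho\le A$ and
\[
B\le\frac{\lambda K^2}{n}\sum_{j=1}^K(\Delta^3\rho)^j\le\frac{\lambda K^3A^K}{n}\le\frac{\lambda K^3}{\sqrt n}\to0 .
\]
Since $K\le2D^h$, inequality \eqref{eq:key} proves (i) for any $C\ge\log_D(4\ln A)$.

\subsection{Detection for large $h$}

\begin{lemma}\label{lem:absent}
If $\lambda<\lambda_D$, there is an integer $h_1=\log_D\ln n+O(1)$ such that $G_0$ contains a copy of $\Gamma_{h_1}$ with probability $O(1/n)$.
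\end{lemma}

When $h\ge h_1$, the planted tree contains $\Gamma_{h_1}$. As $\Gamma_{h_1}$ has $O(\ln n)$ nodes, Lemma~\ref{lem:list} tests for its presence in polynomial time. This proves (ii).

\subsection{Impossibility of complete reconstruction}

Call a node of $G$ \emph{ambiguous} if it is one of at least $D+1$ nodes of degree one with a common neighbour.

\begin{lemma}\label{lem:ambiguous}
Every ambiguous node $v$ has $q_v\le D/(D+1)$. If $K=o(n)$, then for large $n$ the expected number of ambiguous planted nodes is at least $cK$, where $c=c(D,\lambda)>0$.
\end{lemma}

Since $\sum_vq_v=K$, the lemma gives
\[
K-Q=\dE_1\sum_vq_v(1-q_v)\ge\frac1{D+1}\,\dE_1\sum_{v\text{ ambiguous}}q_v\ge\frac{cK}{D+1}.
\]
By Lemma~\ref{lem:bayes}, $\ov(\hat\cK)\le K\sqrt{1-c/(D+1)}$. This proves (iv), and with it Theorem~\ref{thm:trees}.\qed

\appendix

\section{Proof of preliminary results}\label{app:prelim}

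\subsection{Proof of Lemma~\ref{lem:bayes}}

For a graph $g$ and an injection $\tau$,
\[
\dP_1(G=g\mid\sigma=\tau)=\dP_0(G=g)\,p^{-(K-1)}\,\mathbf 1\{\tau(\Gamma)\subseteq g\}.
\]
Averaging over $\tau$ gives $L$, and Bayes' rule gives the law of $\sigma$ given $G$. Finally, $\ov(\hat\cK)=\dE_1\sum_v\mathbf 1\{v\in\hat\cK\}\,q_v\le\sqrt{KQ}$ by the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Theorem~\ref{thm:key}}

For an injection $\tau:[K]\to[n]$, let $J_\tau$ be the forest formed by the nodes and edges common to $\sigma(\Gamma)$ and $\tau(\Gamma)$.

\medskip\noindent\emph{Step 1: Jensen's inequality.}
Under $H_1$ and given $(G,\sigma)$, let $\sigma'$ be a uniform embedding of $\Gamma$ in $G$. By Lemma~\ref{lem:bayes}, $\sigma$ and $\sigma'$ are independent and identically distributed given $G$, so $\dE_1|J_{\sigma'}|=Q$. Pinsker's inequality states that $2\dvar^2\le\dE_1\ln L$. By this and Lemma~\ref{lem:bayes}, the left side of \eqref{eq:key} is at most
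\[
\dE_1\ln L+Q\ln t=\dE_1\ln\big(L\,t^{|J_{\sigma'}|}\big)\le\ln M,\qquad\text{where } M=\dE_1\big[L\,t^{|J_{\sigma'}|}\big].
\]
When we average over $\sigma'$, the factor $\emb(\Gamma,G)$ in $L$ cancels. Also, given $\sigma$, a copy $\tau(\Gamma)$ lies in $G$ with probability $p^{K-1-e(J_\tau)}$. Therefore
\[
M=\frac1{(n)_K\,p^{K-1}}\sum_\tau\dE_1\Big[\mathbf 1\{\tau(\Gamma)\subseteq G\}\,t^{|J_\tau|}\Big]=\dE\Big[p^{-e(J_\tau)}\,t^{|J_\tau|}\Big],
\]
where in the last expression $\tau$ is a uniform injection independent of $\sigma$.

\medskip\noindent\emph{Step 2: splitting into components.}
By symmetry we may take $\sigma$ to be the identity, so that $J_\tau$ is a subgraph of $\Gamma$. Let $F$ be any subgraph of $\Gamma$, possibly empty or with isolated nodes. If $J_\tau=F$, then $\tau^{-1}$ restricts to an embedding of $F$ in $\Gamma$. Each such embedding prescribes $|F|$ values of $\tau$, so
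\[
\dP(J_\tau=F)\le\frac{\emb(F,\Gamma)}{(n-K)^{|F|}}\le\prod_{T\text{ component of }F}\frac{\emb(T,\Gamma)}{(n-K)^{|T|}}.
\]
Each component has $e(T)=|T|-1$, and $\rho=t/(p(n-K))$. Hence
\[
\dP(J_\tau=F)\,p^{-e(F)}\,t^{|F|}\le\prod_{T\text{ component of }F}w(T),\qquad\text{where } w(T)=p\,\emb(T,\Gamma)\,\rho^{|T|}.
\]
Distinct subgraphs $F$ have distinct sets of components. Summing over $F$ therefore gives
\[
M\le\prod_{T\text{ subtree of }\Gamma}\big(1+w(T)\big)\le\exp\Big(\sum_Tw(T)\Big)=e^B,
\]
which is the required bound.\qed

\subsection{Proof of Lemma~\ref{lem:edges}}

Let $N=\binom n2$. The number of edges $e(G)$ has law $\mathrm{Bin}(N,p)$ under $H_0$, and $K-1+\mathrm{Bin}(N-K+1,p)$ under $H_1$. The two means are $Np$ and $Np+(K-1)(1-p)$, and both variances are at most $\lambda n/2$. Decide $H_1$ when $e(G)\ge Np+K/2$. By Chebyshev's inequality, both error probabilities are $O(n/K^2)$.\qed

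\subsection{Proof of Lemma~\ref{lem:list}}

Let $m=|T|$, and let the constant $\Delta\ge1$ bound the degrees of $\Gamma$. Order the nodes of $T$ so that the first $j$ of them span a tree $T_j$, for each $j$. List the embeddings of $T_1,T_2,\dots,T_m$ in turn, trying all one-node extensions of each embedding in the previous list.

Given $\sigma$, the edges of $G$ are independent, and each node has expected degree at most $\lambda+\Delta$. So the expected number of embeddings of $T_j$ is at most $n(\lambda+\Delta)^{j-1}$. Abort if the total length of the lists exceeds $n^2m(\lambda+\Delta)^m=n^{O(1)}$. By Markov's inequality this happens with probability at most $1/n$.\qed

\section{Proof of the trimming lemma for planted paths}\label{app:paths}

We prove Lemma~\ref{lem:trim}. For large $n$ we have $2r+1\le m\le K$. The $m$-paths inside the planted line then show that $U$ contains all of $\cK$, except possibly $r$ nodes at each end. Thus $|\cK\setminus U|\le2r=o(K)$.

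Now let $v\in U\setminus\cK$, and take an $m$-path $P$ through $v$ with at least $r$ nodes on each side of $v$. Every edge of $G$ with an end outside $\cK$ belongs to $G_0$, which is independent of $\cK$. There are three cases, and in each we bound the expected number of such nodes $v$.

\begin{enumerate}
\item \emph{$P$ avoids $\cK$.} Then $v$ lies on an $m$-path of $G_0$. The expected number is at most $m\cdot n\lambda^{m-1}=o(K)$.

\item \emph{$P$ meets $\cK$ on exactly one side of $v$.} Follow $P$ from the planted node nearest to $v$, through $v$, to its end. This is a path of $G_0$ that starts in $\cK$ and has $\ell>r$ edges. Since $r\to\infty$, the expected number is at most
\[
\sum_{\ell>r}\ell\cdot Kn^\ell p^\ell=K\sum_{\ell>r}\ell\lambda^\ell=o(K).
\]

\item \emph{$P$ meets $\cK$ on both sides of $v$.} Then $v$ is interior to a path of $G_0$ with both ends in $\cK$. Summing over the number $\ell$ of its edges, the expected number is at most
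\[
\sum_{\ell\ge2}\ell\cdot K^2n^{\ell-1}p^\ell=\frac{K^2}{n}\sum_{\ell\ge2}\ell\lambda^\ell=o(K).
\]
\end{enumerate}
Hence $\dE_1|U\setminus\cK|=o(K)$.\qed

\section{Proofs of the lemmas for planted $D$-ary trees}\label{app:trees}

\subsection{Proof of Lemma~\ref{lem:absent}}

We use two textbook facts about $G_0$, which are needed nowhere else in the paper.
\begin{itemize}
\item \emph{Local limit} \cite[Chapter~2]{vdH}. For fixed $k$, the ball of radius $k$ around node $1$ converges in distribution to the ball of radius $k$ around the root of a Galton--Watson tree with offspring law $\Poi(\lambda)$.
\item \emph{BK inequality} \cite{BK}. Let $A_1,\dots,A_s$ be increasing events. The probability that $G_0$ contains pairwise disjoint edge sets $E_1,\dots,E_s$, with the presence of $E_i$ forcing $A_i$, is at most $\prod_i\dP(A_i)$.
\end{itemize}

Let $\pi_k$ be the probability that node $1$ is the root of a copy of $\Gamma_k$ in $G_0$. A copy of $\Gamma_{k+1}$ rooted at $1$ consists of $D$ edges $\{1,u_i\}$ and of $D$ copies of $\Gamma_k$ rooted at the nodes $u_i$, all edge-disjoint. A union bound and the BK inequality give
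\[
\pi_{k+1}\le\binom{n-1}{D}(p\,\pi_k)^D\le(\lambda\pi_k)^D .
\]
In terms of $y_k=\lambda^{D/(D-1)}\pi_k$, this reads $y_{k+1}\le y_k^D$.

It remains to start the recursion below $1$. For fixed $k$, the local limit and Poisson thinning give $\pi_k\to a_k$ as $n\to\infty$, where $a_0=1$ and $a_{k+1}=\psi_D(\lambda a_k)$. Since $\lambda<\lambda_D$, there is $\lambda'>\lambda$ for which $x=\psi_D(\lambda'x)$ has no solution in $(0,1]$. As $\psi_D(\lambda')<1$, continuity gives $\psi_D(\lambda x)\le\psi_D(\lambda'x)<x$ on $(0,1]$. So $a_k$ decreases to $0$, and we can fix $h_0$ such that $y_{h_0}\le1/e$ for all large $n$.

It follows that $y_k\le\exp(-D^{k-h_0})$ for all $k\ge h_0$. For $h_1=h_0+\lceil\log_D(2\ln n)\rceil$ we get $\pi_{h_1}=O(n^{-2})$. A union bound over the $n$ possible roots finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:ambiguous}}

Let $S$ be a set of $D+1$ nodes of degree one in $G$ with a common neighbour $u$. Every permutation of $S$ is an automorphism of $G$, so by Lemma~\ref{lem:bayes} the value $q_v$ is the same for all $v\in S$. A planted node of $S$ must be a leaf of the planted tree with parent $u$, so $|S\cap\cK|\le D$. Hence $q_v\le D/(D+1)$ for $v\in S$.

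Now condition on $\sigma$, and consider a planted leaf with parent $u$. For $w\notin\cK$, consider the event that $\{u,w\}$ is an edge of $G_0$ and that no other edge of $G_0$ touches $u$, $w$ or the $D$ children of $u$. On this event the leaf is ambiguous. These $n-K$ events are disjoint, so the leaf is ambiguous with probability at least
\[
(n-K)\,p\,(1-p)^{(D+2)n}\longrightarrow\lambda e^{-(D+2)\lambda}.
\]
There are $D^h\ge K/2$ leaves, so we may take $c=\lambda e^{-(D+2)\lambda}/3$.\qed

\end{document}
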